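# The Price of a Noise-Free Wavelet Estimate of the Log Spectrum in Wahba's Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao chose wavelet thresholds for the log periodogram high enough to remove all noise from the estimate. We ask how much accuracy this requirement costs. We work in Wahba's model of $n$ independent ordinates, with the Haar basis or a continuous compactly supported orthonormal wavelet. An estimator is judged by the worst ratio of its mean squared error to the ideal keep-or-kill risk.

For Gaussian noise the requirement is known to cost nothing to first order. Here the best noise-free estimator, of any form, has ratio asymptotic to
$$\frac{6a^2}{\pi^2}(\log n)^2,$$
where $a$ is the largest absolute entry of the wavelet filters. The best of all estimators has ratio of order
$$\frac{(\log n)^2}{\log\log n},$$
and we find its exact constant for the Haar and D4 bases. No coordinatewise rule attains this order, but thresholding followed by a check of the residuals does. Over spectra of dynamic range at most $e^H$, with $2\le H\le\log n$, the two optimal ratios have orders $H\log n$ and $H\log n/\log H$. Both are attained without knowledge of $H$.

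**Key Words and Phrases:** Log Periodogram; Ideal Spatial Adaptation; Noise-Free Reconstruction; Dynamic Range.

## 1 Introduction

Wahba's [14] model for the log periodogram, shifted by Euler's constant $\gamma$, is
$$z_l=g_l+\varepsilon_l,\qquad \varepsilon_l=\log\eta_l+\gamma,\qquad l\in\mathbb Z_n,\quad n=2^m. \tag{1}$$
Here $g$ is the log spectrum and the $\eta_l$ are independent standard exponentials. The errors have mean zero and variance $\sigma^2=\pi^2/6$. The model is exact for circulant Gaussian series, apart from the end frequencies. All our results concern (1), as do the two theorems of Gao [10].

Let $\varphi,\psi$ be a real orthonormal scaling function and wavelet supported in $[0,L-1]$. **Throughout, they are either the Haar pair or continuous.** Let $\{\psi_\lambda\}$, $\lambda=(j,k)$, be the associated periodic orthonormal basis of $\mathbb R^n$. Level $j=1$ is the finest, and the constant vector is counted in level $m$. Write $\theta_\lambda,y_\lambda,\xi_\lambda$ for the coefficients of $g,z,\varepsilon$.

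Following Donoho and Johnstone [8], define the ideal risk and the oracle ratio by
$$R(g)=\sigma^2+\sum_\lambda\min(\theta_\lambda^2,\sigma^2),\qquad 
\Lambda(\hat g,H)=\sup_{g\in\mathcal G_H}\frac{E\|\hat g-g\|_2^2}{R(g)}.$$
Here $\mathcal G_H=\{g:\max g-\min g\le H\}$, and $H\in[2,\infty]$ may depend on $n$.

A sequence of estimators is *noise-free* on $\mathcal G_H$ if
$$\sup_{g\in\mathcal G_H}P\{|\hat\theta_\lambda|>|\theta_\lambda|\text{ for some }\lambda\}\to0. \tag{2}$$
This is the property that Gao's thresholds were designed to give. It implies that there are no false coefficients:
$$\sup_{g\in\mathcal G_H}P\{\hat\theta_\lambda\ne0=\theta_\lambda\text{ for some }\lambda\}\to0. \tag{3}$$
An estimator is *coordinatewise* if each $\hat\theta_\lambda$ is a function of $y_\lambda$ alone.

The closest earlier results are these.

- **Gaussian noise.** Soft thresholding at $\sigma\sqrt{2\log n}$ is noise-free [7]. Its ratio is at most $2\log n+1$, and no estimator improves on this to first order [8].
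- **Log periodograms.** Moulin [12] adjusted thresholds to the non-Gaussian noise. Gao [10] showed that thresholds of order $\log n$ at the fine levels remove it and that Gaussian thresholds do not. For wavelet methods on the periodogram itself, see [9, 13].
- **General noise.** Averkamp and Houdré [1] studied the oracle ratio of thresholding and its minimax properties, including noise with exponential tails. In [2, Remark 3.6] they showed that a running maximum can beat thresholding for certain bounded noises.
- **Likelihood methods.** Kolaczyk and Nowak [11] obtained risk bounds for multiscale estimators under Hellinger loss, which gives little weight to the depth of a missed trough.

To our knowledge, none of this work determines the best ratio in (1), with or without the constraint (2). We determine both and find that they differ.

Put
$$K=\log n,\qquad K^+=K+\sqrt K,\qquad \bar H=\min(H,K).$$
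Let $a_j$ be the largest absolute entry of the level $j$ wavelet filter, and let $a=\max_j a_j$. These numbers are tabulated, after rescaling, in [10]. The letters $c,C$ denote positive constants depending only on the basis, and inequalities are asserted for large $n$. Write $\delta_t(y)=\operatorname{sgn}(y)(|y|-t)_+$.

**Theorem 1.** *Assume model (1).*

*(a) The estimator $\tilde g$ with coefficients $\delta_{t_\lambda}(y_\lambda)$, where $t_\lambda=\sigma\sqrt{2K^+}+\|\psi_\lambda\|_\infty K^+$, is noise-free on $\mathbb R^n$. It satisfies*
$$\Lambda(\tilde g,\infty)\le(1+o(1))\,a^2K^2/\sigma^2,\qquad \Lambda(\tilde g,H)\le C\bar HK.$$

*(b) If $\hat g$ satisfies (3) on $\mathcal G_H$, or is coordinatewise, then $\Lambda(\hat g,H)\ge c\bar HK$. When $H=\infty$,*
$$\Lambda(\hat g,\infty)\ge(1-o(1))\,a^2K^2/\sigma^2.$$

Part (a) is a routine calculation of the kind made in [1, 10]. The new point is (b): no use of the data, however elaborate, improves on thresholding if false coefficients are forbidden.

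If they are allowed, an improvement is possible. Fix $A\ge1$, independent of $n$, such that $\|\psi_\lambda\|_\infty\le A2^{-j/2}$ for all $\lambda$, and put $C_*=100LA^2$. Let $I_\lambda$ be the supporting interval of $\psi_\lambda$. Define $\hat g^*$ in four steps.

[1] Form a pilot estimate $\bar g$ by soft thresholding level $j$ at $T_j=8A(\sqrt K+2^{-j/2}K)$.

[2] Compute the residuals $r=z-\bar g$. *Flag* each cyclic interval $B$ with $|B|\le K$ for which
$$\sum_B r_+>C_*\sqrt{K|B|}\qquad\text{or}\qquad\sum_B r_->K+C_*\sqrt{K|B|}. \tag{4}$$

[3] *Release* $\lambda$ if $I_\lambda$ lies in a flagged interval. Use $y_\lambda$ for released coefficients and the pilot value for the others.

[4] Invert the transform.

The idea of undoing smoothing where a multiscale residual test fails is due to Davies and Kovac [5, 6]. What matters here is the asymmetry of (4).

**Theorem 2.** *In model (1), uniformly for $2\le H\le\infty$,*
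$$c\,\frac{\bar HK}{\log\bar H}\le\inf_{\hat g}\Lambda(\hat g,H)\le\Lambda(\hat g^*,H)\le C\,\frac{\bar HK}{\log\bar H}.$$

Thus being noise-free costs a factor of order $\log\bar H$. The cost is bounded when the dynamic range is bounded, and is of order $\log\log n$ when it is unrestricted.

To state the constants, let $\nu(x)$ be the number of integers $k$ with $\psi(x-k)\ne0$. Put
$$\kappa_s=\frac1s\min_x\sum_{i=0}^{s-1}\nu(2^ix),\qquad\kappa=\sup_{s\ge1}\kappa_s,\qquad\kappa^+=\max(1,L-2).$$

**Theorem 3.** *We have $\kappa>0$, and in model (1)*
$$\frac{1-o(1)}{\kappa^+}\,\frac{K^2}{\sigma^2\log_2K}\le\inf_{\hat g}\Lambda(\hat g,\infty)\le\Lambda(\hat g^*,\infty)\le\frac{1+o(1)}{\kappa}\,\frac{K^2}{\sigma^2\log_2K}.$$
*For the Haar basis $\kappa=\kappa^+=1$, and for D4 $\kappa=\kappa^+=2$.*

For these two bases $\hat g^*$ is therefore asymptotically minimax, constant included. For longer filters we have not shown that $\kappa=\kappa^+$. The results are asymptotic, and $C_*$ has not been tuned for practical use.

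## 2 The Source of the Gap

This section is heuristic. The proofs are in the Appendix.

### 2.1 Troughs and Peaks

The noise has an exponential left tail and a doubly exponential right tail. At an unknown location, a trough is invisible if its depth times its width is below $K$. A peak of height a little above $\log K$ is already visible.

A wavelet has a positive lobe, so a single fine-scale wavelet of amplitude $cK$ is easy to detect. A noise-free estimator cannot act on this. The peak might stand alone, with the negative lobe filled in and the coefficient exactly zero, and the noise might have dug the trough. Such sites can be too rare to affect the ideal risk and still numerous enough to violate (3).

### 2.2 The Number of Coefficients in a Trough

An unconstrained estimator need only miss troughs that come without a peak. A trough of depth $\bar H$ and width $K/\bar H$ contributes $\bar HK$ to the loss.

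Since wavelets sum to zero, the trough must be balanced by positive mass. To remain invisible, that mass must be spread over a width of nearly $K$. This requires nonzero coefficients across the $\log_2\bar H$ octaves between $K/\bar H$ and $K$, at least $\kappa$ per octave on average. The oracle pays for each of them, which explains the denominator in Theorems 2 and 3.

## 3 Examples

For the Haar basis, $a_j=2^{-j/2}$ and $\nu\equiv1$. Hence $a^2=1/2$ and $\kappa=1$.

For D4, put $b=\sqrt3$. The low-pass filter is $h=(1+b,\,3+b,\,3-b,\,1-b)/(4\sqrt2)$. We have $\psi_{j+1,0}(l)=\sum_i\psi_{j,0}(i)h_{l-2i}$, and both $|h_0|+|h_2|$ and $|h_1|+|h_3|$ are below one. So $a=a_1=h_1$.

We next show that $\kappa=2$ for D4. For $x\in[0,1)$ put $y=2x \bmod 1$ and $\varphi_i=\varphi(y+i)$. Reproduction of linear polynomials [4] gives
$$\varphi_0+\varphi_1+\varphi_2=1,\qquad\varphi_0-\varphi_2=y+(b-1)/2>0. \tag{5}$$
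The high-pass filter is proportional to $(1,\,b,\,-3-2b,\,2+b)$. Up to nonzero factors, $\psi(x),\psi(x+1),\psi(x+2)$ are therefore
$$\begin{array}{llll}
\varphi_0,&\varphi_2+b\varphi_1-(3+2b)\varphi_0,&\varphi_1-b\varphi_2&\quad(x<1/2),\\
\varphi_1+b\varphi_0,&b\varphi_2-(3+2b)\varphi_1+(2+b)\varphi_0,&\varphi_2&\quad(x\ge1/2).
\end{array}$$
If two of the three vanish, then $(\varphi_0,\varphi_1,\varphi_2)$ is a positive multiple of one of
$$(0,-1,b),\quad(0,b,1),\quad(4,\,6+3b,\,3+2b),\quad(-b,\,3,\,8+4b),\quad(-1,b,0),\quad(b,1,0).$$
The first five contradict (5). The last occurs only for $x\ge1/2$ and forces $y=2-\sqrt3$.

So $\nu\ge2$ except possibly at one irrational point modulo 1, which an orbit of the doubling map visits at most once. Hence $\kappa_s\ge2(s-1)/s$. Also $\nu(0)\le2$, and therefore $\kappa=2$.

## 4 Appendix

### 4.1 Table

| Basis | $a^2$ | Best noise-free ratio | Best ratio | Quotient |
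|---|---|---|---|---|
| Haar | $1/2$ | $0.304\,K^2$ | $0.608\,K^2/\log_2K$ | $0.50\log_2K$ |
| D4 | $(6+3\sqrt3)/16$ | $0.425\,K^2$ | $0.304\,K^2/\log_2K$ | $1.40\log_2K$ |

Table 1: Leading terms for $H=\infty$, from Theorems 1 and 3.

### 4.2 Preliminaries

The discrete wavelets on $\mathbb Z$ are
$$\psi_{j,k}(l)=\int2^{-j/2}\psi(2^{-j}y-k)\,\varphi(y-l)\,dy,$$
and the basis of $\mathbb R^n$ is obtained by periodization [4]. The vector $\psi_{j,k}$ sums to zero and is supported in
$$I_{j,k}=[\,2^jk,\ 2^jk+(2^j-1)(L-1)\,].$$
Each point lies in at most $L$ supports per level. The integral formula shows that the constant $A$ exists. For continuous $\psi$ it also gives
$$\sup_{k,l}\,|2^{j/2}\psi_{j,k}(l)-\psi(2^{-j}l-k)|\to0,\qquad j\to\infty. \tag{6}$$

Let $P_J$ be the projection that removes levels $1,\dots,J$. It preserves constants. Its kernel is bounded by $C2^{-J}$ and vanishes at distances above $L2^J$.

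For $g\in\mathcal G_H$ and every basis vector except the constant one,
$$|\theta_\lambda|\le ALH2^{j/2}. \tag{7}$$
Since a minimum is at most a geometric mean, it follows that for every $\lambda$
$$\min(\theta_\lambda^2,\ K+2^{-j}K^2)\le C\bar HK. \tag{8}$$

We use Bernstein's inequality in the following form [3, §2.4]. If $\log Ee^{sX}\le Vs^2/(2(1-bs))$ for $0<s<1/b$, then $P\{X>\sqrt{2Vx}+bx\}\le e^{-x}$. For $|s|<1$,
$$\log Ee^{s\varepsilon_l}=\gamma s+\log\Gamma(1+s)=\sum_{i\ge2}\frac{\zeta(i)(-s)^i}{i}\le\frac{\sigma^2s^2}{2(1-|s|)}.$$
Therefore
$$P\{|\xi_\lambda|>\sigma\sqrt{2x}+\|\psi_\lambda\|_\infty x\}\le2e^{-x}. \tag{9}$$

Finally, the noise density $f(x)=\exp(x-\gamma-e^{x-\gamma})$ satisfies
$$f(x+u)\le e^uf(x),\qquad u\ge0. \tag{10}$$

### 4.3 Proofs of the Theorems

**Proof of Theorem 1.** (a) If $|\xi|\le t$, then $\delta_t(\theta+\xi)$ lies between $0$ and $\theta$. By (9), this applies to all $\lambda$ with probability at least $1-2e^{-\sqrt K}$, which proves (2). In general,
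$$|\delta_t(\theta+\xi)-\theta|\le\min(|\theta|,\,t+|\xi|)+(|\xi|-t)_+.$$
By (9), $\sum_\lambda E(|\xi_\lambda|-t_\lambda)_+^2\le Cne^{-K^+}\to0$. Minkowski's inequality then gives
$$\big(E\|\tilde g-g\|_2^2\big)^{1/2}\le\Big(\sum_\lambda\min\{\theta_\lambda^2,(t_\lambda+\sigma)^2\}\Big)^{1/2}+o(1).$$
The first bound follows from $\max t_\lambda\sim aK$, and the second from (8).

(b) We use the following lemma. The lemmas are proved after the theorems.

**Lemma 1.** *Fix $\alpha\in(0,1)$. Let $2^j\le2K$, and let $\mu\ge0$ be supported in $I_{j,0}$ with $\|\mu\|_1\le(1-\alpha)K$. Put $\beta=\langle\mu,\psi_{j,0}\rangle$, and suppose that $|\beta|\ge1$ and $\|\mu\|_\infty+|\beta|a_j\le H/2$. Then every estimator in Theorem 1(b) has $\Lambda(\hat g,H)\ge(1-o(1))\beta^2/\sigma^2$.*

For $H=\infty$, choose $j$ and $l$ with $|\psi_{j,0}(l)|=a$, and let $\mu$ put mass $(1-\alpha)K$ at $l$. Letting $\alpha\to0$ gives the sharp bound.

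For the other bound we may assume $H\le K$. Take $K/H<2^j\le2K/H$ and $\mu=c_0H\,1\{\psi_{j,0}>0\}$. Then $\beta=c_0H\|\psi_{j,0}\|_1/2$, where
$$2^{j/2}/A\le\|\psi_{j,0}\|_1\le AL2^{j/2}.$$
For a small constant $c_0$ the hypotheses hold with $\alpha=1/2$, and $\beta^2\ge cHK$. ∎

**Proof of the lower bounds in Theorems 2 and 3.** Write $D(v)=\sum_l(e^{v_l}-1-v_l)$. The next lemma adapts the sparse two-point prior of [8].

**Lemma 2.** *Fix $\alpha\in(0,1)$. Let $v\ne0$ be a combination of at most $N$ wavelets with $2^j\le K^2$, supported in an interval of at most $K^3$ points. Suppose that $v\le1$, $\max v-\min v\le H$ and $D(v)\le(1-\alpha)K$. Then every estimator has*
$$\Lambda(\hat g,H)\ge(1-o(1))\frac{\|v\|_2^2}{\sigma^2N}.$$

*Theorem 3.* Let $e$ be the unit vector at $l=-1$. Take $K\log K\le2^J<2K\log K$ and
$$v=-(1-2\alpha)K\,(e-P_Je).$$
The point $-1$ lies in $I_{j,k}$ only if $k\le-1$ and $2^j(k+L-1)\ge L-2$. At most $\kappa^+$ values of $k$ qualify, so we may take $N=\kappa^+J$.

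Away from $-1$ we have $|v|\le C/\log K$ and $\sum v_l^2\le CK/\log K$. Thus $D(v)\le(1-2\alpha)K+o(K)$, while $\|v\|_2\sim(1-2\alpha)K$. Apply Lemma 2 and let $\alpha\to0$.

*Theorem 2.* We may assume $H\le K$. Take $K\le2^J<2K$. If $H$ is below a fixed constant $H_0$, apply Lemma 2 to $v=c_02^{J/2}\psi_{J,0}$ with $c_0$ small. This gives the lower bound $cK$.

For $H\ge H_0$, take $K/H<2^{j_0}\le2K/H$ and a large constant $b\ge4L$. Put
$$W=b2^{j_0},\qquad\chi(l)=(1+|l|/W)^{-2}.$$
Let $\chi^*$ be the part of the wavelet expansion of $\chi$ with $j_0<j\le J$ and $|k|\le b$. It has at most $C\log H$ terms.

If an omitted term of level $j\le J$ is nonzero at $l$, then $2^j\le2(W+|l|)/b$. On its support, $\chi$ differs from $\chi(l)$ by at most $C2^j\chi(l)/(W+|l|)$, with $C$ independent of $b$. Because the wavelet sums to zero, the value of the term at $l$ obeys a bound of the same form. Summing over levels and fixing $b$ large gives
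$$|\chi^*+P_J\chi-\chi|\le\chi/2.$$

Now $\|\chi\|_1\le3W$ and $\|\chi\|_2^2\ge W/16$. Also $\|P_J\chi\|_1\le CW$ and $\|P_J\chi\|_\infty\le C/H$. For $H_0$ large, these imply $\|\chi^*\|_2^2\ge cW$.

Take $v=-c_0H\chi^*$. For small $c_0$,
$$v\le1,\qquad\|v\|_\infty\le H/2,\qquad D(v)\le\|v\|_1\le K/2,\qquad\|v\|_2^2\ge cHK.$$
Lemma 2 gives the lower bound $cHK/\log H$. ∎

**Proof of the upper bounds in Theorems 2 and 3.** We first check that $\kappa>0$ for continuous $\psi$. Let
$$\Pi_s(x,y)=2^s\sum_k\varphi(2^sx-k)\varphi(2^sy-k).$$
If $\kappa_s=0$, then $\Pi_s(x,\cdot)=\Pi_0(x,\cdot)$ for some $x$. The left side has integral one and is supported in an interval of length $2L2^{-s}$. The right side is bounded by a constant. This is impossible for large $s$.

*Step 1: the pilot.* Let $G$ be the event that $|\xi_\lambda|\le T_j/2$ for all $\lambda$. By (9) with $x=4K$, we have $P(G^c)\le2n^{-3}$. Each coefficient error of $\hat g^*$ is at most $T_j+|\xi_\lambda|$. By Cauchy–Schwarz, $G^c$ contributes $o(1)$ to the risk. From now on we work on $G$.

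Let $u=g-\bar g$ have coefficients $d_\lambda$, so that $r=u+\varepsilon$. Then
$$|d_\lambda|\le\min(|\theta_\lambda|,2T_j),\qquad d_\lambda^2\le C\bar HK, \tag{11}$$
the second bound coming from (8).

Call $\lambda$ *large* if $|\theta_\lambda|>\sigma$. The number $N$ of large indices is at most $R(g)/\sigma^2$. Put $v=\sum_{\lambda\text{ large}}d_\lambda\psi_\lambda$. We need three bounds.

(i) $\|u-v\|_\infty\le LA\sigma\sum_{j\ge1}2^{-j/2}\le C$.

(ii) $|u_l|\le90LA^2$, unless $l\in I_\lambda$ for a large $\lambda$ with $2^j\le K$. To see this, add $2LA\sum_{2^j>K}2^{-j/2}T_j$ to the bound in (i).

(iii) $\|v\|_\infty\le CH$. Let $j_*$ be the largest level with $2^j\le K/(LH)$, or zero if there is none. By (7), $|\theta_\lambda|\le T_j/2$ for $j\le j_*$, so the pilot vanishes at these levels. Their contribution to $u$ is $g-P_{j_*}g$, which is bounded by $CH$. The remaining levels contribute at most $C\sum_{j>j_*}2^{-j/2}T_j\le CH$. Now use (i).

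*Step 2: released coefficients.* Call an interval $B$ with $|B|\le K$ *wild* if $\sum_B\eta_l$ or $\sum_B(\varepsilon_l)_-$ exceeds
$$|B|+\sqrt{2|B|K^+}+K^+.$$
The variable $(\varepsilon_l)_-$ is stochastically smaller than a standard exponential. By Bernstein's inequality, $B$ is wild with probability at most $2e^{-K^+}$.

Suppose that $B$ is not wild. Using $(\varepsilon_l)_+\le1+\sqrt{\eta_l}$ and Cauchy–Schwarz, we get
$$\sum_B\varepsilon_+\le4\sqrt{K|B|},\qquad\sum_B\varepsilon_-\le K+4\sqrt{K|B|}.$$
By (ii) and (4), every flagged interval is therefore either wild or meets the support of a large $\lambda$ with $2^j\le K$.

Intervals of the second kind can release only a deterministic set of at most $CKN$ coefficients. Their expected loss is at most $CKN$. There are at most $nK$ intervals in all. Each releases at most $K$ coefficients, and on $G$ each of these has loss at most $CK^2$. So the wild intervals contribute $O(K^4e^{-\sqrt K})=o(1)$.

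*Step 3: unreleased coefficients.* These have loss $d_\lambda^2$. Those that are not large contribute at most $R(g)$. Together with (11), we already have $\Lambda(\hat g^*,H)\le C\bar HK$, which settles the case of bounded $\bar H$.

From now on $\bar H\to\infty$. Put
$$\rho=\log\bar H,\qquad w=\lfloor K/\rho^8\rfloor,\qquad J=\lfloor\log_2(K/\rho^{10})\rfloor.$$
A large coefficient of level above $J$ has loss at most $CK\rho^{10}=o(\bar HK/\rho)$.

A *window* is a cyclic interval of length $w$. Its *core* is obtained by removing $\lfloor w/\rho\rfloor$ points from each end. For a window $B$, define:

- $N_B$, the number of large $\lambda$ with $I_\lambda\subset B$;
- $Y_B$, the sum of $d_\lambda^2$ over large $\lambda$ of level at most $J$ with $I_\lambda$ in the core.

Then $\sum_BN_B\le wN$. Each support of level at most $J$ lies in the core of $(1-o(1))w$ windows. If $\lambda$ is unreleased, none of these windows is flagged. Hence
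$$\sum_{\substack{\lambda\text{ large, unreleased}\\ j\le J}}d_\lambda^2\le\frac{1+o(1)}{w}\sum_{B\text{ unflagged}}Y_B. \tag{12}$$

By Markov's inequality, $\sum_B|\varepsilon_l|>K/\rho^4$ has probability at most $\sigma/\rho^4$. The numbers $N_B$ are deterministic. By (11), such windows contribute at most $C\bar HKN/\rho^4$ to the expectation of (12).

On every other unflagged window, (4) and (i) give
$$\sum_Bv_+\le CK/\rho^4,\qquad\sum_Bv_-\le K+CK/\rho^4. \tag{13}$$

**Lemma 3.** *Under (iii) and (13), uniformly as $\bar H\to\infty$,*
$$Y_B\le(1+o(1))\frac{K\min(K,CH)}{\kappa\log_2\bar H}\,N_B.$$

Insert this in (12) and collect the three steps. Since $N\le R(g)/\sigma^2$, we obtain
$$\Lambda(\hat g^*,H)\le(1+o(1))\frac{K\min(K,CH)}{\kappa\,\sigma^2\log_2\bar H}.$$
This proves both upper bounds. The values of $\kappa$ were computed in Section 3. ∎

**Proof of Lemma 1.** Let $\psi^i,\mu^i$ be the translates of $\psi_{j,0},\mu$ by $iL2^j$, for $0\le i<M=\lfloor n/(L2^j)\rfloor$. Different $i$ give disjoint supports. For $\omega\in\{0,1\}^M$ put
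$$g^\omega=\sum_i(-\beta\psi^i+\omega_i\mu^i)\in\mathcal G_H.$$
Its coefficient on $\psi^i$ is $-\beta(1-\omega_i)$.

*Estimators satisfying (3).* Let the $\omega_i$ be independent Bernoulli variables with mean $p=K^{-2}$. Each $\mu^i$ has at most $CK$ nonzero coefficients, so
$$ER(g^\omega)\le\sigma^2(1+M+CKpM)=(1+o(1))\sigma^2M.$$

Given $z$, the $\omega_i$ remain independent. By (10), the posterior odds of $\omega_i=1$ are at least $pe^{-\|\mu\|_1}$, whatever the data. Thus
$$P(\omega_i=1\mid z)\ge q:=pn^{\alpha-1}/2,\qquad qM\to\infty.$$

Let $Z$ be the number of $i$ for which the estimated coefficient on $\psi^i$ is nonzero. The conditional probability of no false coefficient is at most $(1-q)^Z$. So (3) forces $Z/M\to0$ in probability.

The loss is at least $\beta^2(M-Z-\sum_i\omega_i)$, which has expectation $(1-o(1))\beta^2M$. The result follows because expected loss is at most $\Lambda(\hat g,H)\,ER(g^\omega)$.

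*Coordinatewise estimators.* Write the estimated coefficient on $\psi^i$ as $F_i(y^i)$. Since $|\beta|\le K$, we may assume $\Lambda(\hat g,H)\le K^2$. Taking $g=0$ gives $\sum_iE_0F_i^2\le\sigma^2K^2$.

Let $g^0$ correspond to $\omega=0$. The law of $y^i$ is the same under $g^0$ as under $g=-\mu^i$. By (10), the latter law has density at most $n^{1-\alpha}$ relative to the law under $g=0$. Hence
$$\sum_iE_{g^0}F_i^2\le\sigma^2K^2n^{1-\alpha}=o(M).$$
The risk at $g^0$ is therefore at least $(1-o(1))\beta^2M$, while $R(g^0)\le\sigma^2(M+1)$. ∎

**Proof of Lemma 2.** Let $Q$ be the power of two in $[K^3,2K^3)$. Consider the $M=n/Q$ translates of $v$ by multiples of $Q$. Include each in $g$ independently with probability $p=n^{\alpha/2-1}$. Then $g\in\mathcal G_H$ and $Mp\to\infty$, so
$$ER(g)\le(1+o(1))\sigma^2MpN.$$

At a site where $v$ is present, the log likelihood ratio for its presence is
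$$\sum_l\{-v_l+\eta_l(e^{v_l}-1)\}.$$
Its mean is $D(v)$. Since $v\le1$, its variance is $\sum_l(e^{v_l}-1)^2\le CD(v)$.

With probability tending to one, the likelihood ratio is thus below $n^{1-3\alpha/4}=o(1/p)$. So the posterior probability $\hat p$ of presence tends to zero in probability even when $v$ is present. The Bayes risk at one site is
$$\|v\|_2^2\,E\hat p(1-\hat p)=p\|v\|_2^2\,E(1-\hat p\mid\text{present})=(1-o(1))\,p\|v\|_2^2.$$
Sum over the sites and divide by $ER(g)$. ∎

**Proof of Lemma 3.** Identify $B$ with an interval of $\mathbb Z$. Bessel's inequality, (iii) and (13) give
$$Y_B\le\sum_Bv^2\le(1+o(1))K\min(K,CH).$$
If every term of $Y_B$ is at most $\bar HK/\rho^2$, the lemma is immediate. Otherwise it suffices to show that
$$N_B\ge(\kappa-o(1))\log_2\bar H. \tag{14}$$

Let $\lambda_0$, of level $j_0$, give a term exceeding $\bar HK/\rho^2$. Put $S=\sum_{I_{\lambda_0}}|v|\le2K$. From $|d_{\lambda_0}|\le A2^{-j_0/2}S$ we get $2^{j_0}\le CK\rho^2/\bar H$, and hence
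$$J-j_0\ge\log_2\bar H-O(\log\rho). \tag{15}$$
From $d_{\lambda_0}^2\le\sum_{I_{\lambda_0}}v^2\le C\bar HS$ we get $S\ge cK/\rho^2$. By (13), $v_-$ has mass at least $cK/\rho^2$ on $I_{\lambda_0}$.

We now count wavelets supported in $B$ on which $v$ has a nonzero coefficient. Each of them is large, by the definition of $v$.

*The Haar case.* For $j_0\le j\le J$, let $S_j$ be the mass of $v_-$ on the dyadic interval of length $2^j$ containing $I_{\lambda_0}$. These intervals lie in $B$, and $S_j$ is nondecreasing with values between $cK/\rho^2$ and $2K$. So $S_j\le\frac32S_{j-1}$ for all but $O(\log\rho)$ levels.

At such a level, the wavelet on that dyadic interval satisfies
$$2^{j/2}|\langle v,\psi_{j,k}\rangle|\ge S_{j-1}-(S_j-S_{j-1})-CK/\rho^4>0.$$
With (15), this proves (14).

*The continuous case.* Fix $s$. By continuity, periodicity and compactness, there is $\tau>0$ with the following property. For every real $y$, at least $s\kappa_s$ pairs $(i,k)$ with $0\le i<s$ satisfy $|\psi(2^iy-k)|>\tau$.

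Fix $x\in I_{\lambda_0}$. By (6) and uniform continuity, there is an integer $b$, depending only on $\tau$ and the basis, such that $2^b\ge L$ and
$$|2^{j/2}\psi_{j,k}(l)-\psi(2^{-j}x-k)|\le\tau/2\qquad\text{for }j\ge b,\ |l-x|\le2^{j-b}.$$

Put $S_j=\sum_{|l-x|\le2^j}v_-(l)$. For $j_0+b\le j\le J+b$, the range of summation lies in $B$, and $cK/\rho^2\le S_j\le2K$. Call a level $j\in[j_0+2b,J]$ *regular* if
$$S_{j+b}\le\Big(1+\frac{\tau}{4A}\Big)S_{j-b}.$$
The sum of $\log(S_{j+b}/S_{j-b})$ over this range telescopes and is at most $2b\log(C\rho^2)$. Hence only $O(\log\rho)$ levels are irregular.

Suppose that $j$ is regular and $|\psi(2^{-j}x-k)|>\tau$. Then $I_{j,k}$ lies within distance $2^{j+b}$ of $x$, and so in $B$. Split $v$ into its negative part within distance $2^{j-b}$ of $x$, the rest of its negative part, and its positive part. This gives
$$2^{j/2}|\langle v,\psi_{j,k}\rangle|\ge\frac\tau2S_{j-b}-A(S_{j+b}-S_{j-b})-\frac{CK}{\rho^4}\ge\frac\tau4S_{j-b}-\frac{CK}{\rho^4}>0.$$

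Divide the levels into blocks of $s$ consecutive values. For a block whose coarsest level is $j$, apply the property of $\tau$ with $y=2^{-j}x$. If the block has no irregular level, it supplies at least $s\kappa_s$ nonzero coefficients. By (15),
$$N_B\ge(\kappa_s-o(1))\log_2\bar H.$$
Since $s$ is arbitrary, (14) follows. ∎
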